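\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{The Null Distribution of the Joint CDF for the\\ N-Dimensional Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint CDF of $n$ uniform order statistics, evaluated at the observed rank ratios, is a standard score for combining $n$ ranked lists. This score $Q_n$ is not a p-value, and its null distribution has so far been estimated by curve fitting. We determine that distribution asymptotically. For every $a>0$, we give the tail probability of $Q_n$ at $n^{-a}$ with relative error $O(1/\sqrt{\log n})$. In particular, $Q_n$ is asymptotically lognormal, and no gamma law approximates it. These results follow from a power law for all moments of order greater than $-1$, with an analytic exponent.
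\end{abstract}

\section{Introduction}

One way to merge $n$ rankings of the same elements is to ask, for each element, how likely it is that chance alone would have given it a better set of ranks. The answer is a value of the joint CDF of $n$ uniform order statistics. It needs no weights or thresholds, and it has been used to combine genomic evidence since 2003. To decide whether a small value is significant, however, one must know how the value is distributed when the rankings are noise.

The difficulty is that the score is itself a conditional probability: the probability that one random path stays below another, frozen, random path. For probabilities of this kind the typical exponent of decay is known to exist \cite{mm}. A p-value requires much more, namely the probability that the frozen path produces an atypical exponent, up to a factor $1+o(1)$. We obtain this for every exponent. The main observation is that, in the Gaussian limit, weighting the frozen path by any power $s>-1$ of the score leaves its law uniformly log-concave, and that correlations under this law decay exponentially.

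\section{Definition}

Let $R=[r_1,\dots,r_n]$ be an ascending list in $(0,1]$, and let $U=[U_1,\dots,U_n]$ be a sorted sample of independent uniform variables. The score of $R$ is
\begin{equation}
Q(R)=\P(U_i\le r_i\ \forall\, i)=n!\,V(R),\qquad
V(R)=\int_0^{r_1}\int_{x_1}^{r_2}\cdots\int_{x_{n-1}}^{r_n}dx_n\cdots dx_1 .
\end{equation}
Under the \textbf{null hypothesis}, $R$ is also a sorted uniform sample, independent of $U$. We then write
\begin{equation}
Q_n=Q(R),\qquad H_n(q)=\P(Q_n\le q),\qquad M_n(z)=\E\, Q_n^{\,z}.
\end{equation}
The p-value of an observed score $q$ is $H_n(q)$.

Throughout, $z=s+i\omega$ with $s>-1$, and $J$ is a compact interval in $(-1,\infty)$. The moments $M_n(z)$ are finite by Lemma \ref{l:crude}. Positive constants $c,C,\delta$ may depend on $J$ and may change from line to line. We put $N=n+1$, and $\Phi$ is the standard normal CDF.

We record two elementary facts. First, the $\binom{2n}{n}$ interleavings of $U$ and $R$ are equally likely, and a Catalan number of them have $U_i\le r_i$ for all $i$. Hence $M_n(1)=1/N$. Second, $Q(R)=r_n^n\,Q(R/r_n)$, and $r_n^n$ is uniform and independent of $R/r_n$. Hence $H_n$ is continuous, and
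\begin{equation}\label{e:unif}
H_n(q)\ge q,\qquad |M_n(s+i\omega)|\le \frac{1+s}{|\omega|}\,M_n(s).
\end{equation}

\section{Previous Usage}

Stuart et al.\ \cite{stuart} formed $R$ from the rank ratios of an element, that is, its ranks divided by the lengths of the lists. They read $Q(R)$ as a p-value. Aerts et al.\ \cite{aerts} found by simulation that $Q_n$ is not uniform, and fitted beta laws for small $n$ and gamma laws for larger $n$. Kolde et al.\ \cite{kolde} avoided the question by scoring the order statistics one at a time. Thiagarajan \cite{thia}, whose paper is our starting point, also argued against reading $Q(R)$ as a p-value, and proposed to change the list at which the joint CDF is evaluated.

We keep the original statistic and calibrate it. Rank ratios from independent random permutations are discrete, but they are stochastically larger than uniform variables. Since $Q$ is increasing, $H_n(Q(R))$ is a valid p-value for lists of any length.

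\section{Proposed Usage}

The calibration is expressed through two functions of one variable, neither of which depends on $n$.

\begin{theorem}\label{t:mom}
There are real-analytic functions $\kappa$ and $A>0$ on $(-1,\infty)$ with the following properties, for every $J$ and all large $n$.
\begin{enumerate}
\item[(i)] Uniformly on a complex neighborhood of $J$,
\[
M_n(z)=A(z)\,n^{-\kappa(z)}\bigl(1+O(n^{-\delta})\bigr).
\]
\item[(ii)] For $s\in J$ and $\omega\ne0$,
\[
|M_n(s+i\omega)|\le C(1+|\omega|)\Bigl(\frac1{\omega^2\log n}+n^{-\delta}\Bigr)M_n(s).
\]
\item[(iii)] $\kappa''<0$ everywhere, and $\kappa'$ maps $(-1,\infty)$ onto $(0,\infty)$.
\end{enumerate}
\end{theorem}

The proof occupies Section 6. Put $\mu=\kappa'(0)$. Since $\kappa(0)=0$ and $\kappa(1)=1$, strict concavity gives $\mu>1$.

\begin{theorem}\label{t:p}
For $a>0$, let $s$ be the solution of $\kappa'(s)=a$, and put $w=|s|\sqrt{|\kappa''(s)|\log n}$. Uniformly for $a$ in compact subsets of $(0,\infty)$,
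\begin{equation}\label{e:p}
A(s)\,n^{sa-\kappa(s)}\,e^{w^2/2}\,\Phi(-w)\Bigl(1+O\bigl(\tfrac1{\sqrt{\log n}}\bigr)\Bigr)=
\begin{cases}
H_n(n^{-a})&\text{if } a\ge\mu,\\
1-H_n(n^{-a})&\text{if } a\le\mu .
\end{cases}
\end{equation}
In particular, for fixed $a>\mu$,
\[
H_n(n^{-a})\sim\frac{A(s)\,n^{sa-\kappa(s)}}{|s|\sqrt{2\pi|\kappa''(s)|\log n}} .
\]
\end{theorem}

\begin{proof}
By continuity we may assume $s\neq0$. Note that $s<0$ exactly when $a>\mu$. Let $\ell=\log n$, $v=|\kappa''(s)|\ell$ and $f(\omega)=n^{ia\omega}M_n(s+i\omega)/M_n(s)$. By Mellin inversion, the right side of \eqref{e:p} equals
\begin{equation}\label{e:inv}
M_n(s)\,n^{sa}\cdot\frac1{2\pi}\int_{-\infty}^{\infty}\frac{f(\omega)\,d\omega}{|s|+i\omega\operatorname{sgn}s}.
\end{equation}
The integral converges absolutely by \eqref{e:unif}. If $f$ is replaced by $e^{-v\omega^2/2}$, the factor after the dot becomes $e^{w^2/2}\Phi(-w)$, which is at least $c\min\{1,1/(|s|\sqrt\ell)\}$.

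It remains to bound the error of this replacement. By Theorem \ref{t:mom}(i), $M_n(z)n^{\kappa(z)}$ is analytic near $J$ and bounded above and away from zero. So, for $|\omega|$ at most a small constant $\omega_0$,
\[
f(\omega)=(1+O(|\omega|))\,e^{-v\omega^2/2+O(\ell|\omega|^3)},\qquad
|f(\omega)-e^{-v\omega^2/2}|\le C(|\omega|+\ell|\omega|^3)e^{-c\ell\omega^2}.
\]
This range contributes an error of at most $C\min\{\ell^{-1/2},1/(|s|\ell)\}$. The range $\omega_0\le|\omega|\le\ell$ contributes $O(1/\ell)$ by Theorem \ref{t:mom}(ii), and the range $|\omega|>\ell$ contributes $O(1/\ell)$ by \eqref{e:unif}. The relative error is therefore $O(\ell^{-1/2})$. Finally, apply Theorem \ref{t:mom}(i) to $M_n(s)$ in \eqref{e:inv}.
\end{proof}

\begin{corollary}
Under the null hypothesis,
\[
\frac{-\log Q_n-\mu\log n}{\sqrt{|\kappa''(0)|\log n}}
\]
converges in law to a standard normal variable. Consequently, the test that rejects when $Q_n\le n^{-a}$ has size tending to $1$ for every $a<\mu$. Moreover, there is no sequence of gamma laws whose Kolmogorov distance from the law of $Q_n$ tends to zero.
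\end{corollary}

\begin{proof}
Take $z=i\omega/\sqrt{\log n}$ in Theorem \ref{t:mom}(i) to obtain convergence of the characteristic functions. Now suppose that gamma variables $G_n$ with shapes $k_n$ obeyed the same limit theorem. The variance of $\log G_n$ would diverge, which forces $k_n\to0$. But then $-k_n\log G_n$, suitably shifted, converges to an exponential variable. This contradicts the convergence of types theorem.
\end{proof}

For scores below every power of $n$, the bounds $q\le H_n(q)\le q^{\sigma}M_n(-\sigma)$, with $\sigma<1$ arbitrary, give $H_n(q)=q^{1-o(1)}$.

\section{Previous Methods of Computation}

A single value $Q(R)$ can be computed in $O(n^2)$ operations \cite{aerts,mosc}. The linear-time recursion in equation (18) of \cite{thia} is incorrect: at $R=[1,1,1]$ it returns $V=0$ instead of $1/6$. We use no result of that paper. Methods for evaluating $Q$ give access to $H_n$ only through simulation.

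The closest theoretical work is that of Mallein and Mi\l o\'s \cite{mm}. They proved that a random walk stays on one side of a frozen random walk for $n$ steps with probability $n^{-\gamma+o(1)}$, where $\gamma>1/2$ is deterministic. They proved corresponding laws of large numbers for Brownian motion and Ornstein--Uhlenbeck processes. The passage to Ornstein--Uhlenbeck processes and the use of positive association and log-concavity appear in their paper. Positive integer moments correspond to the Brownian pursuit problem, in which one path must avoid several others \cite{bg,ls}. Small p-values are governed instead by moments of negative, fractional order. An analogue of our analyticity statement, for intersection exponents of planar Brownian motion, was proved by a different method in \cite{lsw}.

The inversion in Theorem \ref{t:p} follows the classical route to sharp large deviations \cite{br,fmn}. Our decay estimate combines the convexity approach to correlations of Brascamp--Lieb \cite{bl} and Helffer--Sj\"ostrand \cite{hs} with the exponential weights of Combes--Thomas \cite{ct}. Here these must be applied twice, first to the moving path and then to the frozen one.

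\section{Improved Method of Computation}

We now compute the moments. After a rough bound, we study a Gaussian version of the problem and show that lengthening its time interval multiplies each moment by a factor that hardly depends on the conditions at the two ends. We then represent $Q_n$ in this form, with the extreme order statistics supplying the end conditions. This gives the power law for real $s$, and a continuation argument extends it to complex $z$.

\subsection*{A rough bound}

\begin{lemma}\label{l:crude}
For $0<\sigma<1$ there are $c,C$, depending on $\sigma$, such that
\[
c\,N^{(1-\sigma)^{-1/2}-1}\le M_n(-\sigma)\le \exp(C\log^3N).
\]
\end{lemma}

\begin{proof}
Put $r_0=0$ and $r_N=1$. Let $d_1/N\le\dots\le d_N/N$ be the increments of the greatest convex minorant of $i\mapsto r_i$, and let $\Lambda=\prod d_i^{-1}$. Since $\sum d_i=N$, we have $\log\Lambda=\sum(d_i-1-\log d_i)$.

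\emph{Moments of $\Lambda$.} We use a representation like that of \cite{gp}. Write $r_i=S_i/S_N$, where $S$ is a random walk with standard exponential steps. Then $S_N$ is independent of $R$. The lengths $k_j$ of the faces of the convex minorant of $S$ are distributed as the cycle lengths of a uniform permutation of $N$ elements. Given the lengths, the increments $G_j$ of the unordered faces are independent gamma variables with shapes $k_j$ \cite[Section 2]{apru}. With $L(k,G)=G-k-k\log(G/k)$, direct substitution gives
\[
\sum_jL(k_j,G_j)=\log\Lambda+L(N,S_N).
\]
For $G$ of shape $k$,
\[
\theta_k:=\E e^{\sigma L(k,G)}=\frac{g((1-\sigma)k)}{g(k)},\qquad g(x)=\Gamma(x)e^xx^{-x}.
\]
Thus $\theta_N\E\Lambda^\sigma=\E\prod_j\theta_{k_j}$. By Binet's formula, $\sqrt x\,g(x)$ decreases to $\sqrt{2\pi}$, so $(1-\sigma)^{-1/2}\le\theta_k\le C$. For a constant $\theta\ge1$ we have $\E\prod_j\theta=\prod_{i\le N}(1+(\theta-1)/i)\asymp N^{\theta-1}$. Hence
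\begin{equation}\label{e:Lam}
c\,N^{(1-\sigma)^{-1/2}-1}\le\E\Lambda^\sigma\le N^C .
\end{equation}

\emph{Upper bound on $Q$.} The weights $1/d_i$ are nonincreasing, and they change only where $R$ touches its minorant. Put $U_0=0$ and $U_N=1$. If $U_i\le r_i$ for all $i$, summation by parts gives $\sum(U_i-U_{i-1})/d_i\le1$. The spacings of $U$ are proportional to independent standard exponentials $E_i$. Therefore
\[
Q(R)\le\P\Bigl(\sum(1-1/d_i)E_i\ge0\Bigr)\le\E e^{\sum(1-1/d_i)E_i}=1/\Lambda .
\]
With \eqref{e:Lam}, this proves the first inequality.

\emph{Lower bound on $Q$.} Let $\xi_1,\dots,\xi_n$ be independent Poisson variables of mean $1$, and let $x_k=\sum_{i\le k}(\xi_i-1)$. Replacing $R$ by its minorant and summing over the numbers of sample points in the resulting cells gives
\begin{equation}\label{e:cells}
Q(R)\ge\frac{n!\,e^n}{N^n}\,\E_\xi\Bigl[\prod_{i\le n}d_i^{\xi_i};\ x_k\ge0\ \forall\,k,\ x_n=0\Bigr].
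\end{equation}
The prefactor is at least $1$. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)\sigma<1$. Put $B=10\log N$ and $h_k=\min(\varepsilon j,B\sqrt j)$, where $j=\min(k,n-k)$. We claim that the event $\mathcal A=\{0\le x_k\le h_k\ \forall\,k\}$ has probability at least $\exp(-C\log^2N)$.

Let $j_0=\lceil(B/\varepsilon)^2\rceil$. If $n\le2j_0$, require every $\xi_i$ to be $1$. Otherwise require this of the first and last $j_0$ indices. By the count of parking functions, the remaining $n'$ steps form a nonnegative bridge with probability $e^{-n'}(n'+1)^{n'-1}/n'!\ge cN^{-3/2}$. The probability that, for some $j$, the sum of the first or last $j$ of these steps exceeds $B\sqrt j$ in absolute value is at most $4n\,e^{1-B}$, by Chernoff's bound with parameter $\pm j^{-1/2}$. This proves the claim.

Put $b_i=h_i-h_{i-1}$. Then $|b_i|\le\varepsilon$ and $\sum b_i^2\le C\log^3N$. On $\mathcal A$,
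\[
\prod_{i\le n}d_i^{\xi_i-1}=\prod_{k<n}(d_k/d_{k+1})^{x_k}\ge\prod_{k<n}(d_k/d_{k+1})^{h_k}=\prod_{i\le n}d_i^{b_i}.
\]
Maximizing over $d$ shows that $-b\log d\le\varepsilon(d-1-\log d)+b^2/\varepsilon$ whenever $|b|\le\varepsilon$. Since $d_N\le N$, \eqref{e:cells} now gives $Q(R)\ge\Lambda^{-1-\varepsilon}\exp(-C\log^3N)$. Apply \eqref{e:Lam} with $(1+\varepsilon)\sigma$ in place of $\sigma$.
\end{proof}

\subsection*{Gaussian barriers}

Let $X$ and $Y$ be independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|t-t'|/2}$. On an interval $I=[t_-,t_+]$, their Cameron--Martin norm is
\[
\|h\|^2=\tfrac12h(t_-)^2+\tfrac12h(t_+)^2+\int_I\bigl(h'^2+\tfrac14h^2\bigr),\qquad\text{so that }\ \|1\|^2=1+|I|/4 .
\]
An \textbf{end function} is a continuous, nonincreasing, log-concave function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)>0$. A \textbf{barrier} consists of an interval $I$ and two end functions $\varphi_\pm$. Its cost at a continuous path $y$ is
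\begin{equation}
Z(y)=-\log\E\bigl[\varphi_-(X_{t_-}-y_{t_-})\,\varphi_+(X_{t_+}-y_{t_+});\ X\le y\text{ on }I\bigr].
\end{equation}
This is finite and nonincreasing in $y$. We abbreviate $Z(Y)$ to $Z$, and write $Z^\circ$ for the cost when $\varphi_\pm\equiv1$. Then
\begin{equation}\label{e:sand}
0\le Z^\circ\le Z\le Z^\circ+b,\qquad b=-\log\bigl(\varphi_-(0)\varphi_+(0)\bigr).
\end{equation}
For $\theta\ge0$, let $\alpha(\theta)$ be the value of $\E Z^\circ(Y+\theta)$ when $I=[0,1]$.

\begin{lemma}\label{l:basic}
For every barrier, $|\sqrt{2Z(y+h)}-\sqrt{2Z(y)}|\le\|h\|$. The function $\alpha$ is finite and tends to $0$ at infinity. For $0<\sigma<1$ and $\theta\ge0$,
\begin{equation}\label{e:apriori}
\E Z^\circ(Y+\theta)\le\lceil|I|\rceil\alpha(\theta),\qquad
\log\E e^{\sigma Z^\circ(Y+\theta)}\le C_\sigma\bigl(1+\lceil|I|\rceil\alpha(\theta)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
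The Cameron--Martin formula and H\"older's inequality give
\[
Z(y+h)\ge(1-1/p)Z(y)-(p-1)\|h\|^2/2\qquad(p>1).
\]
If $\sqrt{2Z(y)}>\|h\|>0$, the choice $p=\sqrt{2Z(y)}/\|h\|$ yields $\sqrt{2Z(y+h)}\ge\sqrt{2Z(y)}-\|h\|$. Otherwise this bound is trivial. Exchanging $y$ and $y+h$ proves the first assertion.

By Gaussian concentration \cite[Section 4.5]{bog}, $F=\sqrt{2Z^\circ(Y+\theta)}$ is integrable and $\P(F>\E F+x)\le2e^{-x^2/2}$. Thus $\alpha$ is finite, and $\log\E e^{\sigma F^2/2}\le C_\sigma(1+\E F^2)$. Dominated convergence gives $\alpha(\theta)\to0$. Finally, decreasing events for a Gaussian process with nonnegative covariances are positively correlated \cite{pitt}. So $Z^\circ$ is subadditive in $I$, and \eqref{e:apriori} follows.
\end{proof}

To differentiate $Z$ we use \textbf{smooth approximations}. First keep the constraints only on a dyadic grid of $I$, including its endpoints, with mesh $\Delta<1$. The cost then has the form
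\[
-\log\E\exp\Bigl(-\sum_iW_i(X_i-y_i)\Bigr),
\]
where each $W_i:\mathbb R\to[0,\infty]$ is convex, nondecreasing and lower semicontinuous. Next approximate each $W_i$ from below by smooth, nonnegative, nondecreasing convex functions with bounded second derivative. One-sided mollifications of Moreau envelopes will do. The resulting costs lie between $0$ and $Z$, and converge pointwise to $Z$ as we remove the smoothing and then refine the grid. By \eqref{e:sand}, \eqref{e:apriori} and dominated convergence, $\E e^{-zZ(Y+h)}$ is the limit of its approximations for every $h\ge0$.

Within a smooth approximation, let $K$ be the inverse covariance matrix of $X$ on the grid. It is tridiagonal. Write $\langle v,w\rangle=v\cdot Kw$ and $\|v\|^2=\langle v,v\rangle$. Restricting a function to the grid does not increase its norm. Let $\Sigma_y$ be the covariance matrix of the law with density proportional to $\exp(-\frac12\|x\|^2-\sum W_i(x_i-y_i))$. Substituting $x+y$ for $x$ and differentiating gives
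\begin{equation}\label{e:hess}
\nabla^2Z(y)=K-K\Sigma_yK,\qquad 0\preceq\nabla^2Z\preceq K .
\end{equation}
The lower bound is the Brascamp--Lieb inequality $\Sigma_y\preceq K^{-1}$. Let $\nu_h$ be the law with density proportional to $\exp(-\frac12\|y-h\|^2-sZ(y))$. The Hessian of its potential is
\begin{equation}\label{e:tilt}
(1+s)K-sK\Sigma_yK\succeq\min(1,1+s)\,K .
\end{equation}
So $\nu_h$ is uniformly log-concave even for $-1<s<0$, when its weight $e^{-sZ}$ is log-convex. We need the following weighted form of the Brascamp--Lieb inequality.

\begin{lemma}\label{l:bl}
Let $\Sigma$ be the covariance matrix of a density proportional to $e^{-F}$, where $F$ is smooth and uniformly convex with bounded Hessian. Let $D$ be a positive diagonal matrix and $\mathcal B$ a nonnegative quadratic form, with $v\cdot D^2\,\nabla^2F(x)\,v\ge\mathcal B(v)$ for all $x,v$. Then, for every vector $f$, the vector $w=\Sigma f$ satisfies $\mathcal B(w)\le w\cdot D^2f$.
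\end{lemma}

\begin{proof}
Run the Langevin diffusions with potentials $F(x)-\lambda f\cdot x$ and $F(x)$ from the same point and with the same noise. Their difference solves $u'=-Hu+\lambda f$ with $u(0)=0$, where at each time $H$ is an average of Hessians of $F$. Hence
\[
\tfrac12(u\cdot D^2u)'\le-\mathcal B(u)+\lambda\,u\cdot D^2f .
\]
Integrating and using Jensen's inequality, we see that the time average $\bar u$ over any initial interval satisfies $\mathcal B(\bar u)\le\lambda\bar u\cdot D^2f$. By ergodicity, $\bar u$ converges to the difference of the two stationary means, which is $\lambda\Sigma f+o(\lambda)$. Divide by $\lambda^2$ and let $\lambda\to0$.
\end{proof}

The next lemma is the central estimate. It says that distant changes to a barrier have nearly independent effects on the moments.

\begin{lemma}\label{l:local}
There are $\varepsilon,C>0$, depending only on $J$, with the following property. For any barrier and $s\in J$, put $\Psi(h)=\log\E e^{-sZ(Y+h)}$. Suppose that $h_1\ge0$ vanishes for $t\ge t_0$ and that $h_2\ge0$ vanishes for $t\le t_0+g$, where $g\ge1$. Then
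\[
|\Psi(h_1+h_2)-\Psi(h_1)-\Psi(h_2)+\Psi(0)|\le Ce^{-\varepsilon g}\|h_1\|\,\|h_2\| .
\]
\end{lemma}

\begin{proof}
It suffices to treat a smooth approximation. Let $D$ be the diagonal matrix of multiplication by $e^{\varepsilon t}$ on the grid, with $\varepsilon$ small. We first show that, uniformly in the grid and in $I$,
\begin{equation}\label{e:conj}
|v\cdot(DKD^{-1}-K)w|\le C\varepsilon\|v\|\,\|w\| .
\end{equation}
With $\rho=e^{-\Delta/2}$, we have $K=B^{\mathsf T}B$, where $(Bv)_0=v_0$ and $(Bv)_i=(v_i-\rho v_{i-1})/\sqrt{1-\rho^2}$. Entry $0$ of $(D^{\pm1}BD^{\mp1}-B)v$ vanishes, and entry $i$ is $O(\varepsilon\sqrt\Delta\,|v_{i-1}|)$. The row sums of $K^{-1}$ are $O(1/\Delta)$, so $\Delta\sum v_i^2\le C\|v\|^2$. The Euclidean norm of $(D^{\pm1}BD^{\mp1}-B)v$ is therefore $O(\varepsilon\|v\|)$. Since $DKD^{-1}=(D^{-1}BD)^{\mathsf T}(DBD^{-1})$, \eqref{e:conj} follows. Writing $|v|_D=\|Dv\|$, we obtain
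\begin{equation}\label{e:conj2}
v\cdot D^2Kw=\langle Dv,Dw\rangle+O(\varepsilon)\,|v|_D|w|_D .
\end{equation}

\emph{The moving path.} The Hessian of the potential defining $\Sigma_y$ is $K$ plus a nonnegative diagonal matrix. So Lemma \ref{l:bl} applies with $\mathcal B(v)=(1-C\varepsilon)|v|_D^2$. For $w=\Sigma_yKv$ it gives
\[
(1-C\varepsilon)|w|_D^2\le\langle Dv,Dw\rangle+C\varepsilon|v|_D|w|_D .
\]
It follows that $|w|_D\le(1+C\varepsilon)|v|_D$ and $\langle Dv,Dw\rangle\ge-C\varepsilon|v|_D^2$. By \eqref{e:conj2},
\[
-C\varepsilon|v|_D^2\le v\cdot D^2K\Sigma_yKv\le(1+C\varepsilon)|v|_D^2 .
\]
Use the upper bound if $s\ge0$ and the lower bound if $s<0$. Once $\varepsilon$ is small enough in terms of $J$, we get
\[
v\cdot D^2\bigl((1+s)K-sK\Sigma_yK\bigr)v\ge\bigl(\min(1,1+s)-C\varepsilon\bigr)|v|_D^2\ge c|v|_D^2 .
\]

\emph{The frozen path.} By \eqref{e:tilt} and the last inequality, Lemma \ref{l:bl} applies to $\nu_h$ with $\mathcal B(v)=c|v|_D^2$. Let $\Sigma$ be the covariance matrix of $\nu_h$, and let $w=\Sigma Kh_1$. The lemma and \eqref{e:conj2} give $\|Dw\|\le C\|Dh_1\|$. Direct differentiation gives $\nabla^2\Psi(h)=K\Sigma K-K$, and $h_2\cdot Kh_1=0$ because $K$ is tridiagonal. Thus, by \eqref{e:conj},
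\[
|h_2\cdot\nabla^2\Psi(h)\,h_1|=|(D^{-1}h_2)\cdot(DKD^{-1})(Dw)|\le C\|D^{-1}h_2\|\,\|Dh_1\| .
\]
In the continuous norm, $\|e^{\varepsilon t}h_1\|\le Ce^{\varepsilon t_0}\|h_1\|$ and $\|e^{-\varepsilon t}h_2\|\le Ce^{-\varepsilon(t_0+g)}\|h_2\|$. To finish, integrate over $h=\lambda_1h_1+\lambda_2h_2$ with $0\le\lambda_1,\lambda_2\le1$.
\end{proof}

The same convexity controls complex moments.

\begin{lemma}\label{l:osc}
There is $c_0>0$, depending only on $J$, such that every barrier of sufficiently large length $T$ with $b\le c_0T$ satisfies
\[
|\E e^{-zZ}|\le C\Bigl(e^{-cT}+\frac{1+|\omega|}{\omega^2T}\Bigr)\E e^{-sZ}\qquad(s\in J,\ \omega\ne0).
\]
\end{lemma}

\begin{proof}
Let $p(\theta)=-s^{-1}\log\E e^{-sZ(Y+\theta)}$, read as $\E Z(Y+\theta)$ when $s=0$. This quantity is nonincreasing in $s$. The process $(X-Y)/\sqrt2$ has the law of $e^{-t/2}$ times a Brownian motion at time $e^t$. So the arcsine law gives
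\begin{equation}\label{e:arcsin}
\E e^{-Z}\le\P(X\le Y\text{ on }I)=\pi^{-1}\arcsin e^{-T/2}\le e^{-T/2}.
\end{equation}
Hence $p(0)\ge T/(2\max(1,s))\ge4c_0T$, for a suitable $c_0$. By \eqref{e:sand} and Lemma \ref{l:basic}, $p(\theta_0)\le2c_0T$ for a large constant $\theta_0$ and all large $T$.

Pass to a smooth approximation fine enough that $p(0)-p(\theta_0)\ge c_0T$. As $Z$ is convex, so is $p$, by Pr\'ekopa's theorem for $s>0$ and by H\"older's inequality for $s<0$. Let $\partial$ denote differentiation in the direction of the constant vector $1$. Then
\[
d:=-\E_{\nu_0}\partial Z=-p'(0)\ge c_0T/\theta_0 .
\]
By \eqref{e:hess}, $\partial Z$ is Lipschitz for the norm $\|\cdot\|$, with constant $\|1\|\le C\sqrt T$. By \eqref{e:tilt} and concentration for uniformly log-concave laws \cite{ledoux}, $\nu_0(|\partial Z|<d/2)\le e^{-cT}$.

The function $f(y)=\exp(-\frac12\|y\|^2-zZ(y))$ satisfies $\partial f=-Gf$, where $G=\langle1,y\rangle+z\,\partial Z$. We have
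\[
|G|\ge|\omega|\,|\partial Z|,\qquad|\partial G|\le(1+|z|)\|1\|^2 .
\]
Put $r=|\omega|d/2$ and $\chi(w)=\bar w/\max(|w|,r)^2$. This function is bounded and $r^{-2}$-Lipschitz, and $0\le1-w\chi(w)\le\mathbf 1_{|w|<r}$. Integration by parts gives
\[
\int f=\int\bigl(1-G\chi(G)\bigr)f+\int\partial\bigl[\chi(G)\bigr]f .
\]
Therefore $|\int f|\big/\int|f|\le e^{-cT}+(1+|z|)\|1\|^2/r^2$. This is the stated bound, and it passes to the limit.
\end{proof}

\subsection*{Lengthening a barrier}

We will twice need to compare the moments of nearby random variables.

\begin{lemma}\label{l:comp}
Let $Z,Z'\ge0$ be random variables with $\E e^{\sigma Z},\E e^{\sigma Z'}\le\exp(C_\sigma L^3)$ for each $\sigma\in(0,1)$. Suppose that
\[
|\min(Z,L^4)-\min(Z',L^4)|\le\epsilon\le1
\]
outside an event of probability at most $e^{-2L^4}$. Then, for $s\in J$ and large $L$,
\[
|\E e^{-zZ}-\E e^{-zZ'}|\le C(|z|\epsilon+e^{-L})\,\E e^{-sZ}.
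\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E e^{-sZ}\ge e^{-CL^3}$. Choose $\sigma>\max(0,-\min J)$. By Markov's inequality, truncating $Z$ and $Z'$ at $L^4$ changes each expectation by at most $e^{CL^3-cL^4}$. After truncation, the exceptional event contributes at most $2e^{-L^4}$. Elsewhere use $|e^{-zx}-e^{-zx'}|\le C|z|\epsilon\,e^{-sx}$, which holds when $|x-x'|\le\epsilon$.
\end{proof}

Fix $0<\eta\le\min(\varepsilon,1)/4$, with $\varepsilon$ from Lemma \ref{l:local}. Constants may now depend on $\eta$. For a large real number $\ell$, put $m=\lceil e^{\eta\ell}\rceil$. Call an end function \textbf{tame} if
\[
\varphi(0)\ge e^{-\ell^5}\qquad\text{and}\qquad\varphi(-m/2)\ge1-e^{-\ell^9}.
\]
Write $\psi(T;\varphi_-,\varphi_+)=\log\E e^{-sZ}$ for a barrier of length $T$, and $\psi(T)=\psi(T;1,1)$.

\begin{lemma}\label{l:inc}
The limit $\kappa(s)=-2\lim_{T\to\infty}\psi(T)/T$ exists and is bounded on $J$. Uniformly for $s\in J$, $T\in[\ell,2\ell]$, $v\in[0,\ell]$ and tame $\varphi_\pm$,
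\[
\psi(T+v;\varphi_-,\varphi_+)-\psi(T;\varphi_-,\varphi_+)=-\tfrac12\kappa(s)\,v+O(e^{-\delta\ell}).
\]
\end{lemma}

\begin{proof}
Take $u\in[0,\ell]$ and place the barrier on $[-u,T+v]$. Let $h_1$ equal $m$ for $t\le0$ and $0$ for $t\ge1$. Let $h_2$ equal $0$ for $t\le T-1$ and $m$ for $t\ge T$. Interpolate both linearly. Then $\|h_i\|^2\le Cm^2\ell$, so Lemma \ref{l:local} and the choice of $\eta$ give
\begin{equation}\label{e:four}
\Psi(0)=\Psi(h_1)+\Psi(h_2)-\Psi(h_1+h_2)+O(e^{-\delta\ell}).
\end{equation}

In each term containing $h_1$, delete $\varphi_-$ and the constraints at times $t<0$. In each term containing $h_2$, delete $\varphi_+$ and the constraints at times $t>T$. The deleted parts have been raised by $m$. So the deletions increase $e^{-Z}$ by a random amount whose mean is at most
\[
\P\bigl(\max_I(X-Y)>m/2\bigr)+2e^{-\ell^9}\le3e^{-\ell^9}.
\]
By Markov's inequality, this amount is at most $e^{-2\ell^8}$ outside an event of probability $e^{-2\ell^8}$. Lemma \ref{l:comp} therefore applies with $L=\ell^2$ and $\epsilon=e^{-\ell^8}$. Its moment hypothesis follows from \eqref{e:sand}, \eqref{e:apriori} and $b\le2\ell^5$. Thus the deletions change each term of \eqref{e:four} by $O(e^{-\ell})$.

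After the deletions, $\Psi(h_1)$ does not depend on $(u,\varphi_-)$, $\Psi(h_2)$ does not depend on $(v,\varphi_+)$, and $\Psi(h_1+h_2)$ depends on neither. So, for fixed $s,\ell,T$, there are functions $f_\pm$ such that
\begin{equation}\label{e:split}
\psi(u+T+v;\varphi_-,\varphi_+)=f_-(u,\varphi_-)+f_+(v,\varphi_+)+O(e^{-\delta\ell}).
\end{equation}
Adding the extra length on the right shows that the increment in the lemma changes by $O(e^{-\delta\ell})$ when $\varphi_-$ is replaced by $1$. Adding it on the left shows the same for $\varphi_+$. It remains to treat $\varphi_\pm\equiv1$.

In that case, \eqref{e:split} with $\ell=T$ gives
\[
\psi(T+u+v)-\psi(T+u)=\psi(T+v)-\psi(T)+O(e^{-\delta T})\qquad(0\le u,v\le T).
\]
Summing the errors along $T,2T,4T,\dots$ shows that $\psi(T+v)-\psi(T)$ has a limit as $T\to\infty$, and lies within $O(e^{-\delta T})$ of it when $v\le T$. The limit is additive and monotone in $v$, hence linear. Its slope is $\lim\psi(T)/T$, which is bounded on $J$ by \eqref{e:apriori} and Jensen's inequality.
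\end{proof}

\subsection*{Returning to order statistics}

\begin{lemma}\label{l:transfer}
For large $\ell$ there are random tame end functions $\varphi_\pm$, independent of $Y$ and with a law depending only on $\ell$ and $\eta$, such that $\E e^{\sigma b}\le M_{m-1}(-\sigma)^2$ for $0<\sigma<1$ and the following holds. If $e^\ell\le n\le2e^\ell$, the barrier with these end functions and with length
\[
T_n=2\log\Bigl(\frac n{m-1/2}-1\Bigr)\in[\ell,2\ell]
\]
satisfies, for $s\in J$,
\[
|M_n(z)-\E e^{-zZ}|\le C(1+|\omega|)\,m^{-1/4}\,\E e^{-sZ}.
\]
Here the expectations also average over $\varphi_\pm$.
\end{lemma}

\begin{proof}
For $1\le i<m$, put $r_i^-=r_i/r_m$ and $r_i^+=(1-r_{N-i})/(1-r_{N-m})$. These are two sorted uniform samples of size $m-1$, independent of each other and of the middle part $(r_m,\dots,r_{N-m})$. Define $U_i^\pm$ in the same way, and set
\[
\varphi_-(x)=\P_U\bigl(e^{x/\sqrt m}\,U_i^-\le r_i^-\ \forall\,i\bigr),\qquad
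\varphi_+(x)=\P_U\bigl(U_i^+\ge e^{x/\sqrt m}\,r_i^+\ \forall\,i\bigr).
\]
The logarithms of a sorted uniform sample have a log-concave joint density. So $\varphi_\pm$ are end functions, by Pr\'ekopa's theorem. The values $\varphi_\pm(0)$ are independent copies of $Q_{m-1}$. Conditioning on the middle part of $U$ gives the exact identity
\begin{equation}\label{e:exact}
Q_n=\E_U\bigl[\varphi_-(\zeta_-)\,\varphi_+(\zeta_+);\ U_k\le r_k\text{ for }m\le k\le N-m\bigr],
\end{equation}
where
\[
\zeta_-=\sqrt m\log\frac{U_m}{r_m},\qquad\zeta_+=\sqrt m\log\frac{1-r_{N-m}}{1-U_{N-m}} .
\]

We have $\varphi_+(-m/2)\ge1-me^{-\sqrt m/2}$. Also $\varphi_-(-m/2)=1$ unless $r_1^-<e^{-\sqrt m/2}$, which has probability at most $me^{-\sqrt m/2}$. Together with Lemma \ref{l:crude}, this shows that both functions are tame outside an event of probability $e^{-c\ell^5}$. In the barrier, replace any function that is not tame by $1$. This only decreases $b$, so the bound on $\E e^{\sigma b}$ holds.

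The strong approximation of the uniform quantile process \cite{cr} provides a Brownian bridge $B$ with
\[
\P\Bigl(\sup_{0<u\le1}\bigl|\sqrt n\,(r_{\lceil nu\rceil}-u)-B(u)\bigr|>n^{-1/2}(C\log n+x)\Bigr)\le Ce^{-cx}.
\]
We use it with $x=\ell^5$ and only for $u_0\le u\le1-u_0$, where $u_0=(m-1/2)/n$. This range involves exactly the middle part of $R$, so $B$ can be taken independent of $\varphi_\pm$. Define
\[
Y_t=\frac{B(u)}{\sqrt{u(1-u)}},\qquad t=\log\frac u{1-u}+\frac{T_n}2\in[0,T_n].
\]
This process has covariance $e^{-|t-t'|/2}$. Outside an event of probability $e^{-c\ell^5}$, we have $\max|Y|\le\ell^3$ and
\[
r_{\lceil nu\rceil}=u+\sqrt{u(1-u)/n}\,\bigl(Y_t+O(\ell^5/\sqrt m)\bigr)\qquad(u_0\le u\le1-u_0).
\]
Couple $U$ with $X$ in the same way, independently.

Put $\epsilon_0=m^{-1/3}$, and suppose both couplings succeed. Expanding the logarithms shows that $\zeta_-$ and $\zeta_+$ are within $O(\ell^6/\sqrt m)\le\epsilon_0$ of the values of $X-Y$ at $0$ and $T_n$. The constraint in \eqref{e:exact} is implied by $X\le Y-\epsilon_0$, and it implies $X\le Y+\epsilon_0$. Hence, outside an event of probability $e^{-c\ell^5}$,
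\[
e^{-Z(Y-\epsilon_0)}-e^{-c\ell^5}\le Q_n\le e^{-Z(Y+\epsilon_0)}+e^{-c\ell^5}.
\]
By Lemma \ref{l:basic}, shifting $Y$ by $\pm\epsilon_0$ changes $\min(Z,\ell^4)$ by at most $C\ell^{5/2}\epsilon_0$. So Lemma \ref{l:comp} applies to $Z$ and $Z'=-\log Q_n$, with $L=\ell$ and $\epsilon=m^{-1/4}$. Its moment hypothesis follows from Lemma \ref{l:crude}, \eqref{e:sand} and \eqref{e:apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mom}]
\emph{Real moments.} Let $\ell=\log n$ and $n\le n'\le2n$. Lemma \ref{l:transfer} represents $M_n(s)$ and $M_{n'}(s)$ with the same random end functions, and $T_{n'}-T_n=2\log(n'/n)+O(m/n)$. Apply Lemma \ref{l:inc} for each value of the end functions, exponentiate, and average. This gives
\[
M_{n'}(s)=(n'/n)^{-\kappa(s)}M_n(s)\bigl(1+O(n^{-\delta})\bigr).
\]
The errors are summable along dyadic scales. So there is $A(s)>0$ with
\begin{equation}\label{e:real}
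M_n(s)=A(s)\,n^{-\kappa(s)}\bigl(1+O(n^{-\delta})\bigr)\qquad\text{uniformly on }J .
\end{equation}
The function $\kappa$ is continuous, being the uniform limit of $\log_2(M_n/M_{2n})$. By \eqref{e:real}, so is $A$.

\emph{Continuation.} We use the following case of the two-constants theorem. Suppose an analytic function is bounded by $B_1$ on a disc centered on the real axis, and by $B_0\le B_1$ on its real diameter. Then it is bounded by $\sqrt{B_0B_1}$ on a concentric disc, smaller by an absolute factor.

Fix $s_0$ in the interior of $J$. Keep $\delta$ as in \eqref{e:real}, and put $\gamma=\delta/10$. Choose a disc about $s_0$ whose diameter lies in $J$ and satisfies $|\kappa(s)-\kappa(s_0)|\le\gamma$. The functions $F_j(z)=2^{j\kappa(s_0)}M_{2^j}(z)$ are analytic and $O(2^{\gamma j})$ on this disc, because $|M_n(z)|\le M_n(s)$. On the diameter, \eqref{e:real} gives $F_{j+1}F_{j-1}-F_j^2=O(2^{(2\gamma-\delta)j})$. On a smaller disc, therefore,
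\begin{equation}\label{e:turan}
|F_{j+1}F_{j-1}-F_j^2|\le C\,2^{-3\gamma j}.
\end{equation}

Put $\rho_j=F_{j+1}/F_j$ and $\tau=1-2^{-\gamma}$. Since $F_j(s_0)\to A(s_0)$, for any large $j_0$ we can shrink the disc so that $|F_{j_0}|\ge A(s_0)/2$ and $|\rho_{j_0}-1|\le\tau/2$ on it. Suppose $j>j_0$ and $|\rho_i-1|\le\tau$ for $j_0\le i<j$. Then $|F_j|$ and $|F_{j-1}|$ are at least $2^{-\gamma j}A(s_0)/2$, and \eqref{e:turan} gives
\[
|\rho_j-\rho_{j-1}|=\frac{|F_{j+1}F_{j-1}-F_j^2|}{|F_jF_{j-1}|}\le C'2^{-\gamma j},
\]
where $C'$ does not depend on $j_0$. Choose $j_0$ so that $\sum_{j>j_0}C'2^{-\gamma j}\le\tau/2$. By induction, $|\rho_j-1|\le\tau$ for all $j\ge j_0$, and $\rho_j$ converges uniformly to an analytic function without zeros. On the real axis this limit is $2^{\kappa(s_0)-\kappa(s)}$. So $\kappa$ extends analytically near $s_0$.

Now let $A_n(z)=M_n(z)n^{\kappa(z)}$. For $n\le n'\le2n$, the difference $A_{n'}-A_n$ is $O(n^\gamma)$ on a small disc about $s_0$ and $O(n^{-\delta})$ on its diameter. It is therefore $O(n^{-4\gamma})$ on a smaller disc. There $A_n$ converges at this rate to an analytic extension of $A$, which has no zeros near $s_0$. As $J$ and $s_0$ were arbitrary, compactness gives (i).

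\emph{Oscillation.} Apply Lemma \ref{l:transfer} with $\ell=\log n$, and then Lemma \ref{l:osc} conditionally on the end functions, on the event $b\le c_0T_n$. To control the complement, let $\sigma_0=\max(0,-\min J)$ and fix $\sigma\in(\sigma_0,1)$. By \eqref{e:real} at $s=-\sigma$, we have $\E e^{\sigma b}\le m^{C}$. Since $b$ is independent of $Z^\circ$, \eqref{e:sand} and the inequalities of Markov and Jensen give
\[
\frac{\E[e^{-sZ};\,b>c_0T_n]}{\E e^{-sZ}}\le\frac{\E[e^{\sigma_0b};\,b>c_0T_n]}{\E e^{-|s|b}}\le m^{C}e^{-(\sigma-\sigma_0)c_0\ell}.
\]
The exponent $C$ here does not depend on $\eta$. Choosing $\eta$ small makes the right side $O(n^{-\delta})$, which proves (ii).

\emph{Shape of $\kappa$.} Take $\omega=x/\sqrt{\log n}$ in (i) and (ii), and let $n\to\infty$. We obtain $\exp(\kappa''(s)x^2/2)\le C/x^2$ for all $x>0$, so $\kappa''(s)<0$. As $Q_n\le1$, the function $\kappa$ is nondecreasing, and hence $\kappa'>0$. Lemma \ref{l:crude} gives $\kappa(s)\le1-(1+s)^{-1/2}$ for $s<0$. Thus $\kappa'(s)\to\infty$ as $s\downarrow-1$.

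For $s>0$, the Cameron--Martin formula, Jensen's inequality and \eqref{e:apriori} give
\[
\psi(T)\ge-s\lceil T\rceil\alpha(\theta)-\tfrac12\theta^2(1+T/4).
\]
So $\kappa'(s)\le\kappa(s)/s\le2\alpha(\theta)+\theta^2/(4s)$. Letting $s\to\infty$ and then $\theta\to\infty$ shows that $\kappa'(s)\to0$. This proves (iii).
\end{proof}

\section{Implementation}

To use Theorem \ref{t:p}, compute the score $q$ by the method of \cite{mosc}, set $a=-\log q/\log n$, solve $\kappa'(s)=a$, and evaluate \eqref{e:p}. The functions $\kappa$ and $A$ need to be tabulated only once. By Theorem \ref{t:mom}(i),
\[
\kappa(s)=\log_2\frac{M_n(s)}{M_{2n}(s)}+O(n^{-\delta}),\qquad A(s)=n^{\kappa(s)}M_n(s)+O(n^{-\delta}),
\]
and these approximations may be differentiated in $s$.

Some information about $\kappa$ is explicit. For a positive integer $k$, $\E e^{-kZ^\circ}$ is the probability that $k$ independent copies of $X$ all stay below $Y$. So $\kappa/2$ is an analytic interpolation of the Brownian pursuit exponents \cite{bg,ls}, and in particular $\kappa(2)=3/2$. By convexity of $\psi$ in $s$, we also have $\mu/2=\lim\E Z^\circ/T$, which is the stationary version of the exponent in \cite{mm}.

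For negative $s$, note that $e^{-Z^\circ}=P_\rho f(Y)$, where $P_\rho$ is the Gaussian noise operator, $\rho=1/\sqrt2$, and $f$ is the indicator of the nonnegative paths. Borell's reverse hypercontractive inequality \cite{borell} states that $\|P_\rho f\|_s\ge\|f\|_p$ when $s<p<1$ and $\rho^2\le(1-p)/(1-s)$. Taking $p=(1+s)/2$ and using \eqref{e:arcsin} gives $\kappa(s)\ge2s/(1+s)$ for $-1<s<0$. Letting $s\uparrow0$ bounds $\mu$, and Markov's inequality with $1+s=\sqrt{2/a}$ bounds the p-value:
\[
1<\mu\le2,\qquad H_n(n^{-a})=O\bigl(n^{-(\sqrt a-\sqrt2)^2}\bigr)\quad\text{for each }a>2 .
\]

We do not have closed forms for $\kappa$, $A$ or $\mu$. The constants in our error terms are not explicit, and we have not tested the accuracy of \eqref{e:p} numerically at small $n$.

\begin{thebibliography}{99}
\bibitem{apru} J. Abramson, J. Pitman, N. Ross and G. Uribe Bravo. Convex minorants of random walks and L\'evy processes. \emph{Electron. Commun. Probab.} 16, 2011. arXiv:1102.0818.
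\bibitem{aerts} S. Aerts et al. Gene prioritization through genomic data fusion. \emph{Nature Biotechnology} 24, 2006.
\bibitem{br} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1960.
\bibitem{bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{bg} M. Bramson and D. Griffeath. Capture problems for coupled random walks. In \emph{Random Walks, Brownian Motion, and Interacting Particle Systems}. Birkh\"auser, 1991.
\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{ct} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
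\bibitem{cr} M. Cs\"org\H{o} and P. R\'ev\'esz. Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 1978.
\bibitem{fmn} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.
\bibitem{gp} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.} 11, 1983.
\bibitem{hs} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Statist. Phys.} 74, 1994.
\bibitem{kolde} R. Kolde, S. Laur, P. Adler and J. Vilo. Robust rank aggregation for gene list integration and meta-analysis. \emph{Bioinformatics} 28, 2012.
\bibitem{lsw} G. F. Lawler, O. Schramm and W. Werner. Analyticity of intersection exponents for planar Brownian motion. \emph{Acta Math.} 189, 2002.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
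\bibitem{ls} W. V. Li and Q.-M. Shao. Capture time of Brownian pursuits. \emph{Probab. Theory Related Fields} 121, 2001.
\bibitem{mm} B. Mallein and P. Mi\l o\'s. Brownian motion and random walk above quenched random wall. arXiv:1507.08578, 2015.
\bibitem{mosc} A. Moscovich. Fast calculation of p-values for one-sided Kolmogorov--Smirnov type statistics. arXiv:2009.04954, 2020.
\bibitem{pitt} L. D. Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 1982.
\bibitem{stuart} J. M. Stuart, E. Segal, D. Koller and S. K. Kim. A gene-coexpression network for global discovery of conserved genetic modules. \emph{Science} 302, 2003.
\bibitem{thia} A. Thiagarajan. Improvements in computation and usage of joint CDFs for the N-dimensional order statistic. arXiv:2006.10124, 2020.
\end{thebibliography}

\end{document}
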